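# The Exact Threshold for Clustering the Masked Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The masked Gaussian mixture model is a simplified model of cryo-electron microscopy in which each sample reveals only some of its coordinates. We determine when two clusters with a known midpoint can be found from randomly masked data. One explicit quantity $\Lambda$ decides the question, for every scaling of the sample size, dimension, mask density and noise level. If $\Lambda<1$, no estimator correlates with the labels or with the centers. If $\Lambda>1$, a polynomial-time algorithm that needs no initialization correlates with at least one of them. We also obtain the exact threshold for an unknown midpoint in the high-noise, high-dimensional regime. The key observation is that the noise in each coordinate is a ferromagnetic Ising model.

## 1 Introduction

Silva-Sánchez and Lederman [1] showed that at high noise and in high dimension, almost every partition is a fixed point of Lloyd's k-means algorithm. Each sample pulls its current center toward itself, and this pull outweighs the signal. For fully observed data there are remedies, such as principal component analysis (PCA) and Hartigan's algorithm [2].

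In cryo-electron microscopy (cryo-EM), which motivated [1], each image reveals only a small part of the molecule. To capture this, [1] introduced the masked Gaussian mixture model (masked GMM), and noted that the usual spectral and initialization methods do not directly apply when the masks are very sparse. This leaves a basic question. When standard methods fail on masked data, is the problem impossible, computationally hard, or in need of a different algorithm?

We answer this question for two symmetric clusters and independent random masks. Informally, each coordinate gives some evidence about whether two samples belong together, and $\Lambda$ is the total evidence available to one sample. Below $\Lambda=1$ nothing can be recovered. Above it, an efficient algorithm succeeds by multiplying evidence along paths that never reuse a sample or a coordinate, so that no sample votes for itself. There is no computationally hard regime in between. The main result is Corollary 2.9.

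For unmasked data in proportional dimension, the threshold is the eigenvalue transition of PCA [3–6]. Masked versions of k-means are studied in [7, 8], and statistical and computational thresholds for mixtures with missing data are the subject of [9]. For very sparse masks, spectral methods for matrix completion give sufficient conditions [10, 11]. We know of no earlier matching converse at positive noise when rows and columns have a bounded number of observed entries on average. Our formula covers this case, and it has the PCA transition and the giant-component transition as limits.

The difficulty is that one coordinate couples many samples through a hidden continuous variable. Partial knowledge of several labels could then be worth more than the sum of its parts. This does happen in other models with many-body observations, where thresholds of the present (Kesten–Stigum) type need not be sharp [12]. We exclude it using a correlation inequality of Ding, Song and Sun [13]. The converse also uses the pinning method of [15, 16] and comparison with erasure channels [21, 22]. The algorithm follows the self-avoiding walk method of [17–19], with weights computed from whole columns of the data.

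Section 2 states the results and proves the central estimate, and Section 3 discusses their scope. Appendices A–C give the problem formulation, notation and quoted facts. The remaining proofs are in Appendix D, and limiting cases are in Appendix E.

## 2 Analytical Apparatus

### 2.1 The Evidence in a Single Coordinate

Let $n,d\ge2$. We observe the array $Y$ with entries
$$y_{ik}=A_{ik}\,(z_i\theta_k+\xi_{ik}),\qquad i\in[n],\ k\in[d].\tag{1}$$
The labels $z_i$ are uniform on $\{\pm1\}$, $\theta_k\sim N(0,\rho)$, $\xi_{ik}\sim N(0,1)$ and $A_{ik}\sim\mathrm{Bernoulli}(p)$, all independent. The parameters $p\in(0,1]$ and $\rho>0$ are known. This is the two-class masked GMM with the midpoint of the centers subtracted (Appendix A). Put
$$\bar\rho=\min(\rho,1),\qquad \alpha=dp\bar\rho,\qquad \kappa=np\bar\rho .$$
Thus $\alpha$ measures the signal in one sample, and $\kappa$ the signal in one coordinate. The letter $C$ denotes universal constants.

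Fix one column $y$, drop its index $k$, and let $r$ be its number of observed entries. For $i\ne j$, Bayes' rule gives
$$\Gamma_{ij}:=\mathbb E[z_iz_j\mid y]=\int\tanh(uy_i)\tanh(uy_j)\,\nu(du),\qquad \nu(du)\propto e^{-(r+1/\rho)u^2/2}\prod_{l}\cosh(uy_l)\,du.\tag{2}$$
We define
$$\Lambda=nd\;\mathbb E\,\Gamma_{12}^2 .\tag{3}$$

Split the column into magnitudes $a_i=|y_i|$ and signs $b_i=\operatorname{sign}y_i$. For a masked entry, let $b_i$ be an independent uniform sign, which adds no information. Set $s_i=z_ib_i$ and $t_i=\tanh(\theta a_i)$. The observed signs $b_i=z_is_i$ are then the labels corrupted by multiplicative noise $s$.

A *ferromagnet* is a law on sign vectors proportional to $\exp(\sum_{i<j}J_{ij}s_is_j)$ with all $J_{ij}\ge0$.

**Lemma 2.1.** *For one column:*

(a) *The triple $(\theta,a,s)$ is independent of $z$. Given $(\theta,a)$, the $s_i$ are independent with means $t_i$. The sign of $\theta$ is independent of $(|\theta|,a)$.*

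(b) *Given $a$, the vector $s$ is a ferromagnet with $J_{ij}=a_ia_j/(r+1/\rho)$.*

(c) *$\Gamma_{ij}=b_ib_jc_{ij}$, where $c_{ij}=\mathbb E[s_is_j\mid a]=\mathbb E[t_it_j\mid a]$.*

(d) *$\mathbb E[t_i^8\mid A]\le C\bar\rho^4A_i$, and $\alpha\kappa/6\le\Lambda\le C\alpha\kappa$.*

The proof is in Appendix D.1.

### 2.2 Knowledge of Other Labels Is at Most Additive

The following inequality is the source of the sharp constant. For trees, subadditivity of this kind goes back to [14].

**Lemma 2.2.** *In any ferromagnet, for distinct spins $s_0,s_1,\dots,s_h$,*
$$\mathbb E\big[\mathbb E[s_0\mid s_1,\dots,s_h]^2\big]\le\sum_{j=1}^h\mathbb E[s_0s_j]^2 .$$

*Proof.* The martingale $\mathbb E[s_0\mid s_1,\dots,s_j]$ starts at zero. Given the past, its $j$th increment takes two values, which differ by at most $2\mathbb E[s_0s_j]$ (Fact 1). Its conditional variance is therefore at most $\mathbb E[s_0s_j]^2$. Sum over $j$. ∎

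We apply this when the other columns have already supplied some knowledge of the labels. That knowledge makes the labels dependent. We measure dependence by the total correlation
$$\mathrm{TC}(z_S)=\sum_{j\in S}H(z_j)-H(z_S).$$
Given $(\theta,a)$, let $R\subseteq\{2,\dots,n\}$ contain each $j$ independently with probability $t_j^2$.

**Lemma 2.3.** *Let $(z_2,\dots,z_n)$ have an arbitrary law with means $m_j$, independent of $(\theta,a,s,R)$, and let $b_j=z_js_j$. Then*
$$\mathbb E\big[\mathbb E[s_1\mid a,b_2,\dots,b_n]^2\big]\le\frac{\Lambda}{nd}\sum_{j\ge2}m_j^2+Cp\bar\rho\,\sqrt{\mathbb E_R\,\mathrm{TC}(z_R)} .$$

The proof is in Appendix D.2.

### 2.3 Below the Threshold, Every Estimator Fails

Revealing a few labels makes the others nearly independent. Let $L_h$ denote the labels of the last $h$ samples, and define
$$q_h=\mathbb E\big[\mathbb E[z_1\mid Y,L_h]^2\big]\quad(0\le h<n),\qquad q_h=1\quad(h\ge n),$$
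$$T=\lceil\sqrt n\,\rceil,\qquad Q=\max_{h\ge0}\frac{q_h}{h+T}.$$
The sequence $q_h$ is nondecreasing. When $\Lambda<1$, Lemma 2.1(d) gives
$$\alpha\kappa\le6,\qquad \kappa^2=\alpha\kappa\,n/d\le 6n/d,\qquad\kappa\le3T.\tag{4}$$

**Lemma 2.4.** *Suppose $\Lambda<1$. Let $V$ consist of $z_1$ and a fixed collection of the variables $a_{ik},b_{ik}$ that is invariant under permutations of the samples $2,\dots,n$. Let $R$ be distributed as above, independently of $(V,z)$. If $h_0+T<n$, then*
$$\frac1T\sum_{h=h_0}^{h_0+T-1}\mathbb E_R\,\mathrm{TC}(z_R\mid V,L_h)\le C\kappa^2\,Q\,\frac{h_0+T}{T}.$$

The proof is in Appendix D.3. The bound is proportional to $Q$, the quantity we want to control, and this lets the next argument close.

**Theorem 2.5.** *If $\Lambda<1$, then $nQ\le C(1-\Lambda)^{-2}$.*

*Proof.* Fix $h<n$. Let $\mathcal F_0$ be generated by $L_h$, all magnitudes $a_{ik}$, and all signs $b_{ik}$ with $i\ge2$. Let $\mathcal F_k$ add $b_{11},\dots,b_{1k}$, and put $M_k=\mathbb E[z_1\mid\mathcal F_k]$. By Lemma 2.1(a), $M_0=0$. Hence
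$$q_h=\sum_{k=1}^d\mathbb E(M_k-M_{k-1})^2\le\sum_{k=1}^d\mathbb E\big[\mathbb E[s_{1k}\mid\mathcal F_{k-1},z_1]^2\big].$$
The inequality is Fact 3, applied to $(z_1,b_{1k})$ conditionally on $\mathcal F_{k-1}$.

Let $V_k$ consist of $z_1$ and the magnitudes and signs in $\mathcal F_{k-1}$ that lie outside column $k$. The triple $(\theta,a,s)$ of column $k$ is independent of $(V_k,z)$. Lemma 2.3 therefore applies conditionally on $(V_k,L_h)$, with $m_j=\mathbb E[z_j\mid V_k,L_h]$.

This conditioning reveals part of the data and $h+1$ labels. So $\mathbb Em_j^2\le q_{h+1}$ for each unrevealed $j$, and $\sum_{j\ge2}\mathbb Em_j^2\le h+nq_{h+1}$. By Jensen's inequality,
$$q_h\le\Lambda\Big(\frac hn+q_{h+1}\Big)+Cp\bar\rho\sum_{k=1}^d\sqrt{\mathbb E_R\,\mathrm{TC}(z_R\mid V_k,L_h)}.\tag{5}$$

Let $h_0$ attain the maximum defining $Q$. If $h_0+T\ge n$, then $nQ\le1$ and we are done. Otherwise, average (5) over $h_0\le h<h_0+T$. The average of $q_{h+1}$ exceeds that of $q_h$ by at most $1/T$, and the latter is at least $q_{h_0}$. Jensen's inequality and Lemma 2.4 give
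$$(1-\Lambda)\,q_{h_0}\le\frac{h_0+T}{n}+\frac1T+C\alpha\kappa\sqrt{Q\,\frac{h_0+T}{T}} .$$
Multiply by $n/(h_0+T)$, and use (4) and $T(h_0+T)\ge n$. We obtain
$$(1-\Lambda)\,nQ\le2+C\sqrt{nQ},$$
which implies the claim. ∎

Write $\cos^2(u,v)=\langle u,v\rangle^2/(\|u\|^2\|v\|^2)$, with value zero when $u=0$.

**Corollary 2.6.** *If $\Lambda<1$, then all estimators $\hat z(Y)$ and $\hat\theta(Y)$ satisfy*
$$\mathbb E\cos^2(\hat z,z)\le\frac{C\,n^{-1/4}}{1-\Lambda},\qquad \mathbb E\cos^2(\hat\theta,\theta)\le\frac{C\,d^{-1/8}}{1-\Lambda}.$$

The proof is in Appendix D.4.

### 2.4 Above the Threshold, Paths That Never Reuse Data Succeed

Let $W^k$ be a symmetric $n\times n$ matrix computed from column $k$. Fix $\varepsilon\in(0,1]$, and put $N=\min(n,d)$ and $\ell=1+\lceil\log N/\log(1+\varepsilon)\rceil$.

In the complete bipartite graph on samples and coordinates, consider self-avoiding paths with $2\ell$ edges. The weight of a path is a product over the coordinates it visits:

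- An interior coordinate $k$ with neighbors $i,j$ contributes $W^k_{ij}$.
- An endpoint coordinate $k$ with neighbor $i$ contributes $y_{ik}/(p\sqrt\rho)$.

Let $F_{uv}$ be the average weight of the paths from $u$ to $v$. For two samples it estimates $z_uz_v$. For two coordinates it estimates $\theta_u\theta_v/\rho$.

**Lemma 2.7.** *Let $B\ge1$. Suppose that, given $z$, the pairs $(\theta_k,y_{\cdot k})$ are independent. Put $X_{ij}=z_iz_jW^k_{ij}$ and $U_i=z_iy_{ik}/(p\sqrt\rho)$. Suppose that for every $k$ and all distinct $i,j,i',j'$, conditionally on $z$,*
$$\mathbb EX_{ij}=1,\quad \mathbb EX_{ij}^2\le D^2,\quad|\mathbb EX_{ij}X_{ij'}|\le BD,\quad|\mathbb EX_{ij}X_{i'j'}|\le B,$$
$$\mathbb EU_i\theta_k=\sqrt\rho,\quad\mathbb EU_i^2\le BD,\quad|\mathbb EU_iU_j|\le B .$$
*If $nd/D^2\ge1+\varepsilon$ and $N\ge N_0(B,\varepsilon)$, then a randomized algorithm using $(nd)^{C/\varepsilon}$ operations returns $\hat z\in\{\pm1\}^n$ and $\hat\theta\in\mathbb R^d$ such that*
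$$\mathbb E\cos^2(\hat z,z)\ge c\ \text{ if }D\le Bd,\qquad \mathbb E\cos^2(\hat\theta,\theta)\ge c\ \text{ if }D\le Bn,$$
*where $c=c(B,\varepsilon)>0$.*

The proof is in Appendix D.5. The weights (2) bring this algorithm down to the limit of Corollary 2.6.

**Theorem 2.8.** *If $\Lambda\ge1+\varepsilon$ and $N\ge N_0(\varepsilon)$, then a polynomial-time algorithm achieves*
$$\mathbb E\cos^2(\hat z,z)\ge c(\varepsilon)>0\ \text{ if }\alpha\ge\varepsilon,\qquad\mathbb E\cos^2(\hat\theta,\theta)\ge c(\varepsilon)>0\ \text{ if }\kappa\ge\varepsilon .$$

*Proof.* Put $D^2=1/\mathbb E\Gamma_{12}^2=nd/\Lambda$, and take $W^k=D^2\Gamma$, computed from column $k$. By Lemma 2.1(d), $C^{-1}\le Dp\bar\rho\le\sqrt6$.

By Lemma 2.1(a) and (c), $X_{ij}=D^2s_is_jc_{ij}$, and these variables are independent of $z$. Thus $\mathbb EX_{ij}=D^2\mathbb Ec_{ij}^2=1$ and $\mathbb EX_{ij}^2=D^2$. Conditionally on the mask, Jensen's inequality gives $\|c_{ij}\|_4\le\|t_i\|_8\|t_j\|_8\le C\bar\rho A_iA_j$. By Hölder's inequality,
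$$|\mathbb EX_{ij}X_{ij'}|=D^4|\mathbb E\,c_{ij}c_{ij'}t_jt_{j'}|\le CD^4(p\bar\rho)^3\le CD,$$
$$|\mathbb EX_{ij}X_{i'j'}|=D^4|\mathbb E\,c_{ij}c_{i'j'}t_it_jt_{i'}t_{j'}|\le CD^4(p\bar\rho)^4\le C .$$

Directly from (1), $\mathbb EU_i\theta_k=\sqrt\rho$, $\mathbb EU_iU_j=1$ and $\mathbb EU_i^2=(1+\rho)/(p\rho)\le CD$. Finally, $D/d\le\sqrt6/\alpha$ and $D/n\le\sqrt6/\kappa$. Apply Lemma 2.7 with $B=C/\varepsilon$. ∎

### 2.5 The Threshold Is Exactly $\Lambda=1$

A vector is *weakly recoverable* if some estimator of it has $\liminf\mathbb E\cos^2>0$. Corollary 2.6 and Theorem 2.8 together give the main result.

**Corollary 2.9 (Main result).** *In model (1), let $n,d\to\infty$, with $p$ and $\rho$ varying arbitrarily.*

1. *If $\limsup\Lambda<1$, neither $z$ nor $\theta$ is weakly recoverable.*
2. *If $\liminf\Lambda>1$, then $z$ is weakly recoverable in polynomial time when $\liminf\alpha>0$, and so is $\theta$ when $\liminf\kappa>0$.*

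The conditions on $\alpha$ and $\kappa$ are necessary. If $\alpha\to0$, the labels cannot be recovered even with known centers. If $\kappa\to0$, the centers cannot be recovered even with known labels (Appendix E.2). Since $\Lambda\le C\alpha\kappa$, the larger of $\alpha$ and $\kappa$ is bounded below whenever $\Lambda>1$.

**Remark 2.10 (Asymptotics).** Write $\Lambda=ndp^2\eta$. Appendix E.1 proves the following limits.

| Regime | $\eta$ | Threshold |
|---|---|---|
| $\rho\to0,\ np\rho^2\to0$ | $(1+o(1))\rho^2$ | $ndp^2\rho^2=1$ |
| $\rho\to0,\ np\rho^2\to\infty$ | $(3+o(1))\rho^2$ | $3ndp^2\rho^2=1$ |
| $\rho\to\infty$ | $1-o(1)$ | $ndp^2=1$ |

For $p=1$, the first line is the PCA transition. The last line is the appearance of a giant component in the graph of observed entries.

With the Gram weights $y_iy_j$ that underlie PCA, Lemma 2.7 requires $ndp^2\rho^2/(1+2\rho+3\rho^2)>1$. In the last two regimes, the weights (2) improve on this by a factor of three.

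The high-noise, high-dimensional setting of [1] does not require a known midpoint.

**Corollary 2.11 (Unknown midpoint).** *Let the two centers $\mu_\pm$ be independent $N(0,\tau^2I_d)$ vectors, both unknown, and let the noise variance be $\sigma^2$. Suppose $n\to\infty$, $dp\to\infty$ and $\sigma/\tau\to\infty$. Then Corollary 2.9 holds with $\theta=(\mu_+-\mu_-)/(2\sigma)$, $\rho=\tau^2/(2\sigma^2)$, and $\Lambda$ replaced by*
$$\Lambda_0=\frac{ndp^2\tau^4}{4\sigma^4}.$$

The proof is in Appendix D.6.

## 3 Discussion and Conclusions

Sparse random masks do not create a computational barrier to weak recovery in model (1). They do change the statistic that should be used. The inner product of two samples is replaced by their posterior correlation (2), which draws on every observed entry of the column.

We have located the threshold, but not the best accuracy above it, and we do not treat $\Lambda=1$. The exponent in the running time grows as $\Lambda$ decreases to one, so the algorithm establishes feasibility and is not offered as a practical method. With an unknown midpoint and a fixed noise level, the noise is no longer a ferromagnet, and our bounds match only up to a constant factor (Appendix D.6).

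Two further cases are needed for cryo-EM and remain open: more than two classes, and masks with the geometry of central slices.

## Appendix A. Model and Problem Formulation

The two-class masked GMM has observations $A_i\circ(\mu_{z_i}+\sigma\xi_i)$, where the centers $\mu_\pm$ are independent $N(0,\tau^2I_d)$ vectors. We take independent Bernoulli masks. After division by $\sigma$,
$$y_{ik}=A_{ik}(\phi_k+z_i\theta_k+\xi_{ik}),\qquad \phi=\frac{\mu_++\mu_-}{2\sigma},\quad\theta=\frac{\mu_+-\mu_-}{2\sigma}.\tag{6}$$
The vectors $\phi$ and $\theta$ are independent $N(0,\rho I_d)$ with $\rho=\tau^2/(2\sigma^2)$. Revealing and subtracting $\phi$ gives (1). The magnitudes determine the mask almost surely.

Running times count arithmetic operations and evaluations of the one-dimensional integral (2) as single steps.

## Appendix B. Notation

| Symbol | Description |
|---|---|
| $n,\ d,\ N$ | Number of samples, dimension, and their minimum |
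| $p,\ \rho$ | Observation probability and signal-to-noise ratio of one entry |
| $\alpha,\ \kappa$ | Signal per sample and per coordinate |
| $a_i,\ b_i$ | Magnitude and sign of an entry |
| $s_i,\ t_i$ | Sign noise and its mean given $(\theta,a)$ |
| $H,\ I,\ \mathrm{KL}$ | Entropy, mutual information and relative entropy, in nats |
| $\mathrm{TC}(\cdot\mid V)$ | Total correlation formed from conditional entropies |

## Appendix C. Preliminaries

**Fact 1 (Ding–Song–Sun [13, Theorem 1.1]).** In a ferromagnet, let $o\ne j$ lie outside a set $S$, and let $x\in\{\pm1\}^S$. Then
$$0\le\mathbb E[s_o\mid s_S=x,s_j=1]-\mathbb E[s_o\mid s_S=x,s_j=-1]\le2\,\mathbb E[s_os_j].$$

The theorem of [13] states that $\langle s_o\rangle_{g+h}-\langle s_o\rangle_{g-h}\le\langle s_o\rangle_h-\langle s_o\rangle_{-h}$. Here $g$ is an arbitrary external field, $h\ge0$, and infinite values are allowed provided no site has both infinite. Take $g=\infty\cdot x$ on $S$, $h=\infty$ at $j$, and both zero elsewhere. The lower bound is the FKG inequality.

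**Fact 2 (Comparison with erasures).** Let $(z,V,V')$ have any joint law, with $z$ a sign vector. Let the signs $s_j$, with fixed means $t_j$, be independent of each other and of $(z,V,V')$. Let $R$ be an independent set that contains each $j$ independently with probability $t_j^2$. Then $b=(z_js_j)_j$ satisfies
$$\mathrm{TC}(b)\le\mathbb E_R\,\mathrm{TC}(z_R),\qquad I(V;b\mid V')\le\mathbb E_R\,I(V;z_R\mid V').$$

*Proof.* The strong data processing inequality [21] gives $I(G;z_js_j)\le t_j^2I(G;z_j)$ whenever $s_j$ is independent of $(G,z_j)$. Equality holds if $z_js_j$ is replaced by a symbol that reveals $z_j$ with probability $t_j^2$ and is otherwise blank. For any vector $X$,
$$\mathrm{TC}(X)=\mathrm{TC}(X_{-j})+I(X_{-j};X_j),$$
$$I(V;X\mid V')=I(V;X_{-j}\mid V')+I(V;X_j\mid X_{-j},V').$$
So replacing the entries of $b$ by such symbols, one at a time, decreases neither quantity. After all replacements, the two quantities equal the stated bounds. ∎

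**Fact 3 (Two signs).** Any two random signs $z,b$ satisfy $\operatorname{Var}(\mathbb E[z\mid b])\le\mathbb E[\mathbb E[b\mid z]^2]$.

*Proof.* If either sign is constant, the left side is zero. Otherwise, let $\gamma$ be their squared correlation. Both conditional expectations are affine. Hence the left side is $\gamma\operatorname{Var}z\le\gamma$, and the right side is $(\mathbb Eb)^2+\gamma(1-(\mathbb Eb)^2)\ge\gamma$. ∎

**Fact 4 (Pair correlations).** For a random vector $v$ and an estimator $\hat v(Y)$ of norm at most one, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle\hat v,v\rangle^2\le\Big(\sum_{i,j}\mathbb E\big[\mathbb E[v_iv_j\mid Y]^2\big]\Big)^{1/2}.$$

**Fact 5 (Standard divergence bounds).** A sign $z$ with mean $m$ satisfies $m^2/2\le\log2-H(z)\le m^2$. Two probability densities satisfy $\int(\sqrt{f_1}-\sqrt{f_0})^2\le\mathrm{KL}(f_1\|f_0)$.

## Appendix D. Proofs

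### D.1 Proof of Lemma 2.1

For an observed entry, $s_ia_i=z_iy_i=\theta+z_i\xi_i$. The vector $(z_i\xi_i)_i$ is standard Gaussian and independent of $z$. The $N(\theta,1)$ densities at $a_i$ and $-a_i$ have ratio $e^{2\theta a_i}$, and their sum is even in $\theta$. For a masked entry, $s_i$ is uniform and independent of $z$, and $t_i=0$. This proves (a).

Given the mask, the observed part of $(s_ia_i)_i$ is Gaussian with inverse covariance $I-\mathbf 1\mathbf 1^{\mathsf T}/(r+1/\rho)$. This proves (b). Since $z$ is uniform, $b$ is independent of $(a,s)$, and (c) follows from $z_i=b_is_i$.

The moment bound in (d) follows from $|t_i|\le A_i\min(1,|\theta|\,|\theta+z_i\xi_i|)$. It gives $\mathbb E\Gamma_{12}^2\le\mathbb Et_1^2t_2^2\le Cp^2\bar\rho^2$. Conversely,
$$p^2\rho=\mathbb E[z_1z_2y_1y_2]=\mathbb E[\Gamma_{12}y_1y_2],\qquad \mathbb Ey_1^2y_2^2=p^2(1+2\rho+3\rho^2).$$
By Cauchy–Schwarz,
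$$\mathbb E\Gamma_{12}^2\ge\frac{p^2\rho^2}{1+2\rho+3\rho^2}\ge\frac{p^2\bar\rho^2}{6}.\tag{7}$$
∎

### D.2 Proof of Lemma 2.3

*Independent labels.* Suppose first that the $z_j$ are independent. Replacing $z_j$ by $-z_j$ only changes $b_j$ by a known sign, so assume $m_j\ge0$.

Given $a$, the vector $(s,b_2,\dots,b_n)$ is a ferromagnet: attach $b_j$ to $s_j$ with coupling $\operatorname{artanh}m_j$, or identify the two spins if $m_j=1$. In this ferromagnet, $\mathbb E[s_1b_j\mid a]=m_jc_{1j}$. By Lemma 2.2, the left side of the claim is at most
$$\sum_{j\ge2}m_j^2\,\mathbb Ec_{1j}^2=\frac\Lambda{nd}\sum_{j\ge2}m_j^2 .$$

*Dependent labels.* By Lemma 2.1(a), we may replace $s_1$ by $t_1$ inside the conditional expectation. It vanishes if $A_1=0$, so condition on $A_1=1$.

Let $f_1$ be the density of $(\theta,a,b_2,\dots,b_n)$ with respect to a suitable dominating measure. Let $f_0$ be its density when the labels are made independent with the same means. For $x\in[0,1]$, put
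$$f_x=(1-x)f_0+xf_1,\qquad u_x=\mathbb E_{f_x}[t_1\mid a,b_2,\dots,b_n],\qquad\Phi(x)=\mathbb E_{f_x}u_x^2 .$$
The function $u_x$ is a ratio of two functions affine in $x$, and $|u_x|\le1$. Differentiation under the integral gives
$$\Phi'(x)=\int(2u_xt_1-u_x^2)(f_1-f_0).$$

The law of $t_1$ does not depend on $x$. By Jensen's and Hölder's inequalities,
$$\|2u_xt_1-u_x^2\|_{L^2(f_x)}\le3\|t_1\|_4^2\le C\bar\rho.$$
Also, by Fact 5,
$$\int\frac{(f_1-f_0)^2}{f_x}\le\frac{2\int(\sqrt{f_1}-\sqrt{f_0})^2}{\min(x,1-x)}\le\frac{2\,\mathrm{KL}(f_1\|f_0)}{\min(x,1-x)}.$$
Apply Cauchy–Schwarz and integrate over $x$. This gives $\Phi(1)-\Phi(0)\le C\bar\rho\sqrt{\mathrm{KL}(f_1\|f_0)}$.

Given $(\theta,a)$, the law of the signs under $f_0$ is the product of their marginals under $f_1$. Thus $\mathrm{KL}(f_1\|f_0)$ is their conditional total correlation, which is at most $\mathbb E_R\mathrm{TC}(z_R)$ by Fact 2. The law of $R$ does not depend on $A_1$. Multiplying by $\mathbb P(A_1=1)=p$ finishes the proof. ∎

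### D.3 Proof of Lemma 2.4

Take $S\subset\{2,\dots,n\}$ of size $h\le n-2$ and an index $j\notin S\cup\{1\}$. By symmetry,
$$\delta(h)=\log2-H(z_j\mid V,z_S)$$
depends only on $h$. Put $\delta(h)=\log 2$ for $h\ge n-1$. Then $\delta$ is nonnegative and nondecreasing, and $\delta(h)\le q_{h+1}$ by Fact 5.

Revealed labels contribute nothing to the total correlation. For fixed $R$, the chain rule and the monotonicity of $\delta$ therefore give
$$\mathrm{TC}(z_R\mid V,L_h)\le\sum_{i=1}^{|R|-1}\big(\delta(h+i)-\delta(h)\big).$$
For each $i$, the sum over $h_0\le h<h_0+T$ telescopes and is at most
$$i\,\delta(h_0+T+i-1)\le i\,q_{h_0+T+i}\le iQ(h_0+2T+i).$$
Hence the average in the lemma is at most
$$\frac QT\,\mathbb E\big[|R|(|R|-1)(h_0+2T+|R|)\big].$$

By Lemma 2.1(d) and Hölder's inequality, the second and third factorial moments of $|R|$ are at most $C\kappa^2$ and $C\kappa^3$. Since $\kappa\le3T$ by (4), the last expectation is at most $C\kappa^2(h_0+T)$. ∎

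### D.4 Proof of Corollary 2.6

Write $G=(1-\Lambda)^{-2}$, so that $nQ\le CG$.

*Labels.* The posterior of $z$ is invariant under a global sign change, so $\mathbb E[z_1\mid Y,z_n]=z_n\mathbb E[z_1z_n\mid Y]$. Therefore, for $i\ne j$,
$$\mathbb E\big[\mathbb E[z_iz_j\mid Y]^2\big]=q_1\le CG/\sqrt n.$$
Fact 4 gives $\mathbb E\cos^2(\hat z,z)\le(1/n+q_1)^{1/2}$, which proves the first bound.

*Centers.* Let $\omega=\operatorname{sign}\theta_1$, and put $J(h)=I(\omega;Y,|\theta_1|,L_h)$ for $0\le h\le n$. This is nondecreasing in $h$. We claim that
$$J(h_0)\le CG\kappa\,(h_0+T)/n .\tag{8}$$

Let $a,b,t$ refer to column 1. Let $V$ consist of $z_1$ and all other columns, and put $m_j=\mathbb E[z_j\mid V,L_h]$. The sign $\omega$ is independent of $(|\theta_1|,a,V,L_h)$. Using Facts 2 and 5,
$$\begin{aligned}J(h)&\le I\big(\omega;b\,\big|\,|\theta_1|,a,V,L_h\big)\le n\log2-H(b\mid\theta_1,a,V,L_h)\\&\le\mathbb E_R\,\mathrm{TC}(z_R\mid V,L_h)+\sum_{j}\mathbb Et_j^2\;\mathbb Em_j^2 .\end{aligned}$$
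Here $\mathbb Et_j^2\le C\kappa/n$, and $\sum_j\mathbb Em_j^2\le h+1+nq_{h+1}\le CG(h+T)$.

If $h_0+T<n$, average over $h_0\le h<h_0+T$. Lemma 2.4 and $\kappa\le3T$ then give (8). If $h_0+T\ge n$, take $h=n$. The total correlation vanishes, so $J(h_0)\le J(n)\le C\kappa$, which again gives (8).

Now reveal $\theta_2$. Given $\theta_2$ and the magnitudes in column 2, the signs in that column are the labels multiplied by independent noise. By Fact 2, they carry no more information about $\omega$ than the labels on an independent random set $R'$ with $\mathbb E|R'|\le C\kappa$. By exchangeability, (8) and (4),
$$I(\omega;Y,|\theta_1|,\theta_2)\le\mathbb EJ(|R'|)\le CG\kappa/\sqrt n\le CG/\sqrt d .$$

By Fact 5, the variable $\psi=\mathbb E[\omega\mid Y,|\theta_1|,\theta_2]$ satisfies $\mathbb E\psi^4\le\mathbb E\psi^2\le CG/\sqrt d$. Hence
$$\mathbb E\big[\mathbb E[\theta_1\theta_2\mid Y]^2\big]\le\mathbb E[\theta_1^2\theta_2^2\psi^2]\le3\rho^2(\mathbb E\psi^4)^{1/2}\le C\rho^2G^{1/2}d^{-1/4}.$$
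For a unit vector $\hat\theta$, Fact 4 now gives $\mathbb E\langle\hat\theta,\theta\rangle^2\le C\rho d\,G^{1/4}d^{-1/8}$. By Chebyshev's inequality, $\mathbb P(\|\theta\|^2<\rho d/2)\le8/d$. The second bound follows. ∎

### D.5 Proof of Lemma 2.7

Condition on $z$, and put $\lambda=nd/D^2\ge1+\varepsilon$. Fix distinct nodes $u,v$ on the same side of the bipartite graph, and let $n'$ be the size of the opposite side. In both cases of the lemma, the extra assumption reads $D\le Bn'$.

*First moment.* Each interior sample of a path appears in exactly two factors, so its label cancels. Different coordinates are independent. Therefore $\mathbb E[z_uz_vF_{uv}]=1$ for two samples, and $\mathbb E[\theta_u\theta_vF_{uv}]=\rho$ for two coordinates.

*Second moment.* Let $w(P)$ denote the weight of a path $P$. For two paths $P,P'$ from $u$ to $v$, consider the graph of their common nodes and common edges. Call its connected components *segments*. A segment is a subpath of both paths, possibly a single node.

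Up to sign, $\mathbb E\,w(P)w(P')$ is a product over coordinates:

- A coordinate on only one path contributes $1$.
- A common coordinate with two common edges contributes at most $D^2$.
- A common coordinate with $j\in\{0,1\}$ common edges contributes at most $BD^j$ in absolute value.

Each segment has at most two coordinates of the last kind. Thus
$$|\mathbb E\,w(P)w(P')|\le\prod_{\text{segments }S}B^2D^{\,\#\text{edges}(S)}.\tag{9}$$

Fix $P$ and choose $P'$ uniformly. Prescribe the values of $i$ interior samples and $i'$ interior coordinates of $P'$. Since $\ell=O(\log N)$, this event has probability at most $2n^{-i}d^{-i'}$ for large $N$. Accordingly, charge a segment with $j$ edges the factor $D^j$, times $1/n$ for each of its samples and $1/d$ for each of its coordinates, excluding $u$ and $v$. There are three kinds of segments.

1. *It contains neither endpoint.* Its $j+1$ nodes alternate between the two sides, so its charge is at most $\lambda^{-j/2}/N$. It has at most $8\ell^2$ placements in the two paths, including relative orientation.

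2. *It contains exactly one endpoint.* It is a common prefix or suffix, and is determined by $j$. Its charge is $\lambda^{-j/2}$ for even $j$, and $\lambda^{-(j-1)/2}D/n'\le B\lambda^{-(j-1)/2}$ for odd $j$.

3. *It contains both endpoints.* Then $P'=P$, and the charge is $\lambda^{1-\ell}D^2/n'$. The bounds $D^2\le nd$ and $D\le Bn'$ give $D^2/n'\le B^2N$. By the choice of $\ell$, the charge is at most $B^2$.

Put $g=\sum_{j\ge0}(1+\varepsilon)^{-j/2}$. If $P'\ne P$, there are two segments of the second kind and a set of segments of the first kind. The sum of products over all such sets is at most the exponential of the sum over single segments. So the average of (9) is at most
$$2\Big[B^4+\big(B^2(1+B)g\big)^2\exp\big(8\ell^2B^2g/N\big)\Big]\le M/2,\tag{10}$$
for a constant $M=M(B,\varepsilon)\ge1$.

*Computation.* We use color coding [19, 20]. Color the nodes other than $u,v$ independently and uniformly with $2\ell-1$ colors. The interior nodes of a given path have distinct colors with probability
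$$\pi=\frac{(2\ell-1)!}{(2\ell-1)^{2\ell-1}}\ge e^{-2\ell}.$$
A walk whose interior nodes have distinct colors is automatically self-avoiding. The total weight of such walks is computed by dynamic programming over the last edge and the set of colors used, in $4^\ell\,\mathrm{poly}(n,d)$ operations.

Divide this total by $\pi$ and by the number of paths, and average over $\lceil1/\pi\rceil$ independent colorings. Call the result $\tilde F_{uv}$. Relative to $F_{uv}$, each path is multiplied by a coefficient that is independent of the data, with mean $1$ and second moment at most $2$. So $\tilde F_{uv}$ satisfies the same first-moment identities. Because (10) bounds absolute values, $\mathbb E\tilde F_{uv}^2\le M$. Computing all these estimates takes $(nd)^{C/\varepsilon}$ operations.

*Labels.* Put $\hat z_1=1$. For $v\ne1$, let $\hat z_v$ be a random sign whose conditional mean is $2\tilde F_{1v}/M$, truncated to $[-1,1]$. Truncating a number $x$ at $\pm M/2$ changes it by at most $x^2/(2M)$. Hence
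$$\mathbb E[z_1z_v\hat z_v]\ge\frac2M\Big(1-\frac12\Big)=\frac1M.$$
Summing over $v$ gives $\mathbb E|\langle\hat z,z\rangle|\ge n/M$, so $\mathbb E\cos^2(\hat z,z)\ge M^{-2}$.

*Centers.* Put $\hat\theta_1=0$, and $\hat\theta_k=\tilde F_{1k}$ for coordinates $k\ne1$. By Hölder's inequality,
$$\begin{aligned}\rho(d-1)=\mathbb E[\theta_1\langle\hat\theta,\theta\rangle]&\le(\mathbb E\|\hat\theta\|^2)^{1/2}\,(\mathbb E\,\theta_1^4\|\theta\|^4)^{1/4}\,\big(\mathbb E\cos^4(\hat\theta,\theta)\big)^{1/4}\\&\le C\sqrt M\,\rho d\,\big(\mathbb E\cos^2(\hat\theta,\theta)\big)^{1/4}.\end{aligned}$$
Therefore $\mathbb E\cos^2(\hat\theta,\theta)\ge1/(CM^2)$. ∎

### D.6 Proof of Corollary 2.11

Note that $\Lambda_0=ndp^2\rho^2$. If $\limsup\Lambda_0<1$, then $np\rho^2=\Lambda_0/(dp)\to0$, so $\Lambda/\Lambda_0\to1$ by Appendix E.1. Reveal $\phi$ and apply Corollary 2.6.

For the algorithm, work in model (6) and take
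$$W^k_{ij}=\frac{A_{ik}A_{jk}(y_{ik}y_{jk}-\rho)}{p^2\rho}.$$
Given $z$ and the mask, the observed entries of a column are centered Gaussian. Their variance is $1+2\rho$, and their covariances are $\rho(1+z_iz_j)\in\{0,2\rho\}$. Thus $\mathbb EX_{ij}=1$, and Wick's formula gives
$$\mathbb EX_{ij}^2\le\frac{(1+2\rho)^2+5\rho^2}{p^2\rho^2},\qquad|\mathbb EX_{ij}X_{ij'}|\le\frac{2\rho(1+2\rho)+5\rho^2}{p\rho^2},\qquad|\mathbb EX_{ij}X_{i'j'}|\le9 .$$
Also $\mathbb EU_i\theta_k=\sqrt\rho$, $\mathbb EU_i^2=(1+2\rho)/(p\rho)$ and $|\mathbb EU_iU_j|\le2$.

The moment conditions of Lemma 2.7 therefore hold with $D=(1+3\rho)/(p\rho)$ and any $B\ge9$. Moreover, $D/d\le4/\alpha$ and $D/n\le4/\kappa$. Since $nd/D^2=\Lambda_0/(1+3\rho)^2$ and $\rho\to0$, the corollary follows. ∎

For arbitrary $\rho$, we have $nd/D^2\ge\alpha\kappa/16\ge\Lambda/C$. This gives the constant-factor statement in Section 3.

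## Appendix E. Additional Analysis

### E.1 Limits of $\Lambda$

Condition throughout on $A_1=A_2=1$, so that $\eta=\mathbb E\Gamma_{12}^2$.

*The case $\rho\to0$, $np\rho^2\to0$.* The lower bound is (7). For the upper bound, $|\Gamma_{12}|\le a_1a_2\,\mathbb E[\theta^2\mid a]$.

The likelihood ratio of $|\theta+\xi|$ with respect to $|\xi|$ has second moment $\cosh(\theta^2)$. The corresponding relative entropy is therefore at most $\log\cosh(\theta^2)\le\theta^4/2$, and
$$I(\theta;a)\le\tfrac32(np+2)\rho^2\to0.$$
By Pinsker's inequality, $(\theta,a)$ is asymptotically independent in total variation. The variable $\theta^2/\rho$ has a fixed law with all moments finite, so $\mathbb E[\theta^2\mid a]/\rho\to1$ in every $L^q$ with $q<\infty$. Hence $\eta\le(1+o(1))\rho^2$.

*The case $\rho\to0$, $np\rho^2\to\infty$.* We have $\eta\le\mathbb E\,\theta^4a_1^2a_2^2=(3+o(1))\rho^2$. For the lower bound, put
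$$S=\frac1{(n-2)p}\sum_{l\ge3}(y_l^2-A_l).$$
Given $\theta$, it has mean $\theta^2$ and variance $O((1+\theta^4)/(np))$. Therefore $\mathbb E[\Gamma_{12}y_1y_2S]=3\rho^2$ and $\mathbb E[y_1^2y_2^2S^2]=(3+o(1))\rho^2$. By Cauchy–Schwarz, $\eta\ge(3-o(1))\rho^2$.

*The case $\rho\to\infty$.* Here $1\ge\eta\ge(\mathbb Es_1s_2)^2\to1$.

### E.2 The Conditions on $\alpha$ and $\kappa$ Are Necessary

Given $(Y,\theta)$, the labels are independent. By Lemma 2.1 and Fact 5,
$$\mathbb E\big[\mathbb E[z_i\mid Y,\theta]^2\big]\le2I(z_i;Y,\theta)\le2\sum_k\mathbb Et_{ik}^2\le C\alpha.$$
Fact 4 then excludes weak recovery of $z$ when $\alpha\to0$.

Given $(Y,z)$, the coordinates of $\theta$ are independent. If $r$ is the number of observed entries in column $k$, then
$$\mathbb E\big[\mathbb E[\theta_k\mid Y,z]^2\big]=\rho\,\mathbb E\frac{r\rho}{1+r\rho}\le\rho\kappa.$$
Fact 4 and the concentration of $\|\theta\|^2$ then exclude weak recovery of $\theta$ when $\kappa\to0$.
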